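# Dealing with correlated under-reporting: A sharp threshold at an honest majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a survey contains several sensitive questions, the decisions to conceal the answers can be correlated. The information theoretic corrections of Sechidis et al. assume that they are independent. We determine the worst-case cost of removing this assumption, for $d$ binary features and a non-differential mechanism with known joint law. The cost is governed by the fraction $c\in(0,1)$ of participants who conceal nothing. There are three contributions. (1) For fixed $c$, a fixed effect size and a balanced binary target, the worst-case sample size for testing, estimating or ranking the relevance of a binary function of the features has order $\Lambda^2$, where $\Lambda$ is the norm of the inverse mechanism. (2) The largest $\Lambda$, which is bounded for $c>1/2$, is asymptotic to $2(\ln 2)^2d/\ln d$ at $c=1/2$. (3) For $c<1/2$ it grows exponentially in $d$, and we give a variational formula for the exponent, with sharp asymptotics at both ends of the range. Near the threshold, asymptotically extremal mechanisms come from group testing designs.

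*Keywords:* Under-reporting; Correlated misclassification; Mutual information; Sample size; Group testing

## 1. Introduction

A mother who denies smoking in an antenatal questionnaire may also deny drinking. Another may admit one habit and hide the rest. In both cases the errors in different answers are dependent, which matters as soon as we study risk factors in combination.

Sechidis et al. [15] developed information theoretic corrections for *under-reported* (UR) variables. For one feature with prevalence $\gamma$ and sensitivity $s$, they showed that the non-centrality parameter of the $\chi^2$-test shrinks by the factor $\kappa=s(1-\gamma)/(1-s\gamma)$. They also corrected the *mutual information* (MI) between two features that are under-reported independently. They left open the treatment of correlated mechanisms, and of MI terms that condition on UR variables.

We ask how far such corrections can be extended. If the joint law of the mechanism is known, and a fraction $c>0$ of participants conceal nothing, a consistent correction always exists. The difficulty is the amount of data it needs. For independent mechanisms the cost is bounded in terms of $c$, however many features there are. For correlated mechanisms, such a bound holds exactly when $c>1/2$.

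The table gives the worst-case number of records needed to detect a fixed effect of a binary function of $d$ features on a balanced binary target. The mechanism is known and non-differential, and $c$ is fixed.

| Honest fraction | Independent mechanisms | Arbitrary mechanisms |
|---|---|---|
| $c>1/2$ | $\Theta(1)$ | $\Theta(1)$ |
| $c=1/2$ | $\Theta(1)$ | $\Theta(d^2/\ln^2 d)$ |
| $0<c<1/2$ | $\Theta(1)$ | $e^{(2\rho(c)+o(1))d}$, with $\rho(c)>0$ |

The lower bounds apply to every procedure. They hold even if the full distribution of the true features is known and every sensitivity tends to one.

The contributions are organised as follows.

- Testing: **Section 3** shows that one number, $\Lambda$, controls the worst-case loss of information and of power.
- Estimation and ranking: **Section 4** gives a corrected estimator that allows correlated mechanisms and UR conditioning variables, together with lower bounds.
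- Worst-case cost: **Section 5** contains our main results, Theorems 3 and 4, which determine how large $\Lambda$ can be.

## 2. Background material

Sections 2.1 and 2.2 describe the model. Sections 2.3 and 2.4 review the closest earlier work, and Section 2.5 states the inequalities that we use.

### 2.1. Correlated under-reporting as a missing data problem

We identify a vector $\mathbf X$ of $d$ binary features with the subset of $[d]=\{1,\dots,d\}$ on which it equals one. The vector $\mathbf Z$ collects the correctly reported variables, including the target $Y$. Each participant has a set $K\subseteq[d]$ of questions that they would answer negatively whatever the truth. We observe $n$ independent copies of $(\widetilde{\mathbf X},\mathbf Z)$, where

$$\widetilde{\mathbf X}=\mathbf X\setminus K .$$

As in [15], the mechanism is *non-differential*: $K$ is independent of $(\mathbf X,\mathbf Z)$. Its law $\nu$ is otherwise arbitrary. In the missingness graph of [15, Fig. 1(b)], this amounts to giving the mechanism nodes a common latent parent.

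The sensitivities are $s_i=\Pr(i\notin K)$, and the *honest fraction* is $c=\nu(\emptyset)>0$. We assume that $\nu$ is known. This strengthens our lower bounds, but it is a real requirement for our upper bounds.

### 2.2. Correlated under-reporting as a deconvolution problem

For signed measures on the subsets of $[d]$, define convolution by $\delta_S*\delta_T=\delta_{S\cup T}$. The unit is $\delta_\emptyset$, and the norm $\|\sigma\|=\sum_S|\sigma(S)|$ is submultiplicative. We write $\sigma_i=\sum_{S\ni i}\sigma(S)$.

The transform $\sigma^\downarrow(V)=\sum_{S\subseteq V}\sigma(S)$ turns convolution into pointwise multiplication. Möbius inversion gives

$$\sigma(U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\sigma^\downarrow(V),\qquad\text{so}\qquad \|\sigma\|\le 3^d\max_V|\sigma^\downarrow(V)|. \tag{1}$$

Since $\nu^\downarrow\ge c$, the convolution inverse $\nu^{-1}$ exists. It has total mass one, and $\nu^{-1}(\emptyset)=1/c$. For every function $g$, the identity $\nu*\nu^{-1}=\delta_\emptyset$ gives

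$$\mathbb E\Big[\sum_S\nu^{-1}(S)\,g(\widetilde{\mathbf X}\setminus S,\mathbf Z)\,\Big|\,\mathbf X,\mathbf Z\Big]=g(\mathbf X,\mathbf Z). \tag{2}$$

**Definition 1** *(Correction cost).* The correction cost of $\nu$ is $\Lambda(\nu)=\|\nu^{-1}\|$. We write $\Lambda_d(c)$ for its supremum over all mechanisms on $d$ features with honest fraction $c$.

For independent mechanisms, inverting each coordinate gives

$$\Lambda(\nu)=\prod_i(2/s_i-1)\le\prod_i s_i^{-2}=c^{-2}. \tag{3}$$

### 2.3. Background on inverting noise

For $c>1/2$, a geometric series gives $\Lambda(\nu)\le1/(2c-1)$. This bound is classical [12, Lemma 1.4.3]. Nikolski [12] studied when inverses in measure algebras admit uniform bounds, and showed that on groups no universal bound exists at or below the spectral level $1/2$. Ohrysko [13] recently proved that one exists above this level. Our question is how fast the inverse can grow with $d$, for probability measures under union, once uniform control is lost.

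Signed corrections such as (2), with a sampling overhead equal to a squared $\ell_1$ norm, are standard in quantum error mitigation [17]. That literature also uses the geometric series [16] and signed Poisson expansions of inverses [4]. Lossy population recovery has a transition at erasure probability $1/2$ [14], but it concerns individual cell probabilities under independent erasures.

### 2.4. Background on group testing

In non-adaptive group testing, each item is assigned a set of tests, and we observe the union of the sets of the defective items. Johnson et al. [10] showed that $(1+o(1))k\ln k/(\ln2)^2$ tests suffice to identify $k$ defectives among $k^2$ items, using the decoder of [2]. Coja-Oghlan et al. [5] proved the matching converse. Our Lemma 2 adapts the construction of [10].

Our upper bound borrows Aldridge's [1] combination of positive correlation and averaging, which bounds the probability that one set is covered by others. That probability is also studied in [3]. We need a stronger conclusion than failure of identification: for every law of the sets, even the *parity* of their number must be hidden, up to an exponentially small bias. This is Lemma 1, our main technical step. Its use of limited dependence is in the spirit of read-$k$ tail bounds [8].

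### 2.5. Background on inequalities

The first three statements concern finitely many independent random variables.

- *Harris [9].* Increasing events satisfy $\Pr(\bigcap_jE_j)\ge\prod_j\Pr(E_j)$.
- *Finner [7].* Let $F_j\ge0$ depend only on the variables indexed by $S_j$. If $w_j\ge0$ and $\sum_{j:v\in S_j}w_j\le1$ for every variable $v$, then $\mathbb E\prod_jF_j^{w_j}\le\prod_j(\mathbb EF_j)^{w_j}$.
- *McDiarmid [11].* If changing any one of $k$ variables changes $F$ by at most one, then $\Pr(F\ge\mathbb EF+x)\le e^{-2x^2/k}$ for $x\ge0$.
- *Continuity of entropy [6, Theorem 17.3.3].* Two distributions on at most $k$ points, $k\ge2$, within $\ell_1$ distance $\zeta\le1/2$ have entropies differing by at most $\zeta\ln(k/\zeta)$.

Information is measured in nats. Throughout, we write $b=(\ln2)^2$.

## 3. Testing independence under correlated under-reporting

In this section $Y$ is binary with $p(y=1)=1/2$. A *derived feature* is a binary function $f(\mathbf X)$, such as a composite risk indicator.

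Let $n^*(\nu,\varepsilon)$ be the smallest $n$ such that, for every $f$, some test on $n$ reported records separates $I(f(\mathbf X);Y)=0$ from $I(f(\mathbf X);Y)\ge\varepsilon$. Both error probabilities must be at most $1/4$, uniformly over the laws of $(\mathbf X,Y)$. With correct reporting, this number does not depend on $d$.

**Theorem 1** *(Loss of information and of power).* *Let $0<c<1$, $0<\varepsilon\le1/6$ and $\Lambda=\Lambda(\nu)$. Over laws with a balanced binary target,*

$$\frac{\varepsilon^2}{\Lambda^2}\le\min\big\{I(\widetilde{\mathbf X};Y):I(\mathbf X;Y)\ge\varepsilon\big\}\le\frac{18}{c(1-c)}\,\frac{\varepsilon^2}{\Lambda^2}, \tag{4}$$

$$\frac{c(1-c)}{36}\,\frac{\Lambda^2}{\varepsilon^2}\le n^*(\nu,\varepsilon)\le\Big\lceil\frac{64\Lambda^2}{\varepsilon^2}\Big\rceil. \tag{5}$$

*The lower bound in (5) already holds for two specified laws with the same marginal for $\mathbf X$, one of which makes $\mathbf X$ and $Y$ independent.*

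The proof is given in Appendix A.1.

Thus $\Lambda^{-2}$ is a worst-case, multivariate counterpart of the correction factor $\kappa$.

## 4. Estimating and ranking under correlated under-reporting

Let $(A_1,A_2,A_3)=G(\mathbf X,\mathbf Z)$ take values in a contingency table with $k\ge2$ cells. The term $I(A_1;A_2\mid A_3)$ covers relevance, redundancy and conditioning on UR variables.

**Definition 2** *(Corrected conditional MI estimator).* Form the signed table

$$\widehat p(a)=\frac1n\sum_{j=1}^n\sum_S\nu^{-1}(S)\,\mathbf 1\big[G(\widetilde{\mathbf x}^j\setminus S,\mathbf z^j)=a\big].$$

The estimator $\widehat I_\nu$ is the conditional MI of a probability table nearest to $\widehat p$ in $\ell_1$.

**Theorem 2** *(Corrected estimator, accuracy and limits).*

*(a) If $\zeta=8\Lambda\sqrt{k/n}\le1/2$, then with probability at least $3/4$,*

$$|\widehat I_\nu-I(A_1;A_2\mid A_3)|\le4\zeta\ln(k/\zeta).$$

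*(b) Under the assumptions of Theorem 1, there is a derived feature $f$ for which each task below needs at least $c(1-c)\Lambda^2/(36\varepsilon^2)$ records to succeed with probability $3/4$ under every law. Here $Z$ is a correctly reported binary feature.*

- *Estimating any one of $I(f(\mathbf X);Y)$, $I(\mathbf X;Y)$, $I(Z;Y\mid f(\mathbf X))$ and $I(Z;Y\mid\mathbf X)$ with error less than $\varepsilon/2$.*
- *Ranking $f(\mathbf X)$ against $Z$ when their relevances differ by at least $\varepsilon/2$.*

The proof is given in Appendix A.2.

For fixed $c$, accuracy and table size, testing, estimation and ranking therefore all have worst-case cost $\Theta(\Lambda^2)$. It remains to determine how large $\Lambda$ can be.

## 5. The worst-case cost of correlated under-reporting

### 5.1. The threshold at an honest majority

One formula describes the honest majority, the critical point and the window around it.

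**Theorem 3** *(Cost at and above the threshold).* *Let $T_d=2(\ln2)^2d/\ln d$ and fix $C>0$. As $d\to\infty$, uniformly over $\frac12-\frac{C\ln d}{d}\le c\le1$,*

$$\Lambda_d(c)=(1+o(1))\int_0^{T_d}e^{-(2c-1)t}\,dt .$$

*In particular, $\Lambda_d(c)\to1/(2c-1)$ for fixed $c>1/2$, and*

$$\Lambda_d(1/2)\sim 2(\ln2)^2\,\frac d{\ln d}.$$

*These asymptotics are attained by mechanisms whose sensitivities are all $1-O(\ln d/d)$.*

The proof is given in Appendix A.5.

For a non-negative measure $\lambda$, write $e^{-\lambda}=\sum_{j\ge0}(-1)^j\lambda^{*j}/j!$.

**Theorem 4** *(Cost below the threshold).* *For fixed $0<c<1/2$, the limit $\rho(c)=\lim_{d\to\infty}d^{-1}\ln\Lambda_d(c)$ exists and is positive. It equals*

$$\rho(c)=\sup_{D\ge1}\ \sup_{\lambda}\ \frac1D\Big(\ln\|e^{-\lambda}\|-\frac c{1-c}\|\lambda\|\Big), \tag{6}$$

*where $\lambda$ ranges over non-negative measures on the subsets of $[D]$. Moreover,*

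$$\rho(c)\sim\frac{2(\ln2)^2(1-2c)}{\ln\frac1{1-2c}}\quad\text{as }c\uparrow\tfrac12,\qquad\qquad\rho(c)\to\ln3\quad\text{as }c\downarrow0 .$$

*Every exponent smaller than $\rho(c)$ is exceeded by mechanisms whose sensitivities are all $1-O(1/d)$.*

The proof is given in Appendix A.6.

Together with (3) and (5), these theorems give the table in Section 1.

### 5.2. Reading parity from a union

A *Poisson sample* of intensity $\lambda$ contains each set $K$ an independent $\mathrm{Poisson}(\lambda(K))$ number of times. Let $J$ be the number of sets drawn and $U$ their union. Expanding the exponential gives

$$e^{-\lambda}=e^{\|\lambda\|}\,\mathbb E_\lambda[(-1)^J\delta_U].$$

We define the *parity bias*

$$B(\lambda)=e^{-\|\lambda\|}\|e^{-\lambda}\|=\max_{|\phi|\le1}\mathbb E_\lambda[(-1)^J\phi(U)]\le1 .$$

It measures how well the parity of $J$ can be guessed from $U$.

Write $\nu=c\delta_\emptyset+\mu$, so that $\|\mu\|=1-c$. Comparing transforms gives

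$$\nu^{-1}=\int_0^\infty e^{-ct}e^{-t\mu}\,dt=\int_0^\infty e^{-(2c-1)t}\,\mathbb E_{t\mu}[(-1)^J\delta_U]\,dt. \tag{7}$$

The integral converges absolutely because $\|e^{-t\mu}\|\le3^d$ by (1). Hence

$$\Lambda(\nu)\le\int_0^\infty e^{-(2c-1)t}B(t\mu)\,dt. \tag{8}$$

The next two lemmas show that parity can remain readable up to about $bd/\ln d$ sets, and no further.

**Lemma 1** *(Parity is hidden).* *For each $\alpha\in(0,1)$ there is $\eta_0>0$ such that, for all $0<\eta<\eta_0$, all $d\ge0$ and all non-negative measures $\lambda$ on the subsets of $[d]$,*

$$\ln B(\lambda)\le-\eta\Big(\|\lambda\|-\frac{b\,d}{(1-\alpha)\ln(1/\eta)}\Big).$$

**Lemma 2** *(Parity can be read).* *For each $\alpha\in(0,1)$ and all large $D$, there are a probability measure $\pi$ on the non-empty subsets of $[D]$ and a $\{\pm1\}$-valued function $\phi$ such that $\max_i\pi_i\le4\ln D/D$ and*

$$\mathbb E_{t\pi}[(-1)^J\phi(U)]\ge1-\alpha\qquad\text{for all }\ 0\le t\le(1-\alpha)\,bD/\ln D .$$

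The proofs are given in Appendices A.3 and A.4.

A lower bound must also exclude cancellation between different values of $t$ in (7). Taking an even number of copies of a design achieves this.

**Lemma 3** *(Disjoint copies).* *Let $\pi$ be a probability measure on the non-empty subsets of $[D]$, let $|\phi|\le1$, and put $\psi(t)=\mathbb E_{t\pi}[(-1)^J\phi(U)]$. If $m\ge2$ is even and $mD\le d$, there is a mechanism $\nu$ with honest fraction $c$ and sensitivities at least $1-\max_i\pi_i/m$ such that*

$$\Lambda(\nu)\ge\int_0^\infty e^{-(2c-1)t}\,\psi\big((1-c)t/m\big)^m\,dt. \tag{9}$$

*The integrand is non-negative.*

To prove this, place copies of $\pi$ on $m$ disjoint blocks, and let $\mu$ be their sum multiplied by $(1-c)/m$. Integrate the product of the $m$ copies of $\phi$ against (7). The Poisson samples in different blocks are independent, so the result is the right-hand side of (9). □

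### 5.3. An example with one concealed answer

Suppose that each dishonest participant conceals one uniformly chosen answer. Since $e^{-\tau\delta_{\{i\}}}=\delta_\emptyset-(1-e^{-\tau})\delta_{\{i\}}$, the signs in (7) do not depend on $t$, and

$$\Lambda(\nu)=\int_0^\infty e^{-ct}\big(2-e^{-(1-c)t/d}\big)^d\,dt .$$

By Laplace's method this is asymptotic to $\sqrt{\pi d}$ at $c=1/2$. For $c<1/2$ its exponent is

$$\max_{\tau\ge0}\Big(\ln(2-e^{-\tau})-\frac{c\tau}{1-c}\Big)=\frac{\ln2+c\ln c+(1-c)\ln(1-c)}{1-c}>0, \tag{10}$$

with the maximum at $e^{-\tau}=2c$.

Thus one concealed answer per participant can already cause an exponential loss. This mechanism is nevertheless far from the worst. Its cost at the threshold has order $\sqrt d$, and its exponent just below the threshold has order $(1-2c)^2$.

## 6. Conclusions and future work

For known non-differential mechanisms, the corrections of [15] extend to correlated misreporting and to UR conditioning variables. Their worst-case cost is bounded independently of the number of features exactly when the honest fraction exceeds one half. High individual sensitivities do not prevent the growth at or below this level.

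Our lower bounds use specially constructed distributions and features, and a particular study may be much easier. We have not found a closed form for $\rho(c)$ between its two limits. It would also be useful to identify natural restrictions on $\nu$, weaker than independence, that keep $\Lambda$ small without an honest majority.

## Appendix A. Proofs of the theorems

### A.1. Proof of Theorem 1

Let $W$ be the linear map taking the law of $\mathbf X$ to that of $\widetilde{\mathbf X}$. Then $W^{-1}\delta_x=\sum_S\nu^{-1}(S)\delta_{x\setminus S}$, so $W^{-1}$ increases $\ell_1$ norms by a factor of at most $\Lambda$. Write $P_y$ for the law of $\mathbf X$ given $Y=y$, and put $Q_y=WP_y$.

*Information retained.* We have

$$I(\mathbf X;Y)\le\mathrm{TV}(P_0,P_1)\ln2. \tag{A.1}$$

Indeed, $\mathbf X$ can be drawn from the common part of $P_0$ and $P_1$ on an event that has probability $1-\mathrm{TV}(P_0,P_1)$ and is independent of $Y$. Conditioning on whether this event occurs gives (A.1).

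If $I(\mathbf X;Y)\ge\varepsilon$, Pinsker's inequality now gives

$$I(\widetilde{\mathbf X};Y)\ge\tfrac12\mathrm{TV}(Q_0,Q_1)^2\ge\frac{\varepsilon^2}{2b\Lambda^2}\ge\frac{\varepsilon^2}{\Lambda^2}.$$

*A test.* The statistic $(2Y-1)\sum_S\nu^{-1}(S)f(\widetilde{\mathbf X}\setminus S)$ has absolute value at most $\Lambda$. By (2), its mean is $\frac12\big(P_1(f=1)-P_0(f=1)\big)$. This is zero under the null hypothesis. Under the alternative its absolute value is at least $\varepsilon/2$, by (A.1) applied to $f(\mathbf X)$.

Reject when the absolute sample mean is at least $\varepsilon/4$. Chebyshev's inequality bounds both errors by $16\Lambda^2/(n\varepsilon^2)$, which proves the upper bound in (5).

*A hard pair.* Put $u=[d]$ and $\sigma=W^{-1}\delta_u-\delta_u$. Then $\sigma$ has total mass zero, $\sigma(u)=1/c-1>0$, and $\|\sigma\|=\Lambda-1$. Let $R_0$ and $R_1$ be its positive and negative parts, normalised to be probability measures. Set

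$$\theta=3\varepsilon\le\tfrac12,\qquad P_y=(1-\theta)\delta_u+\theta R_y,\qquad f(x)=\mathbf 1[\sigma(x)<0].$$

The event $f(\mathbf X)=1$ has probability $\theta/2$ and forces $Y=1$. Hence

$$I(\mathbf X;Y)\ge I(f(\mathbf X);Y)\ge\tfrac\theta2\ln2\ge\varepsilon .$$

With $\overline Q=(Q_0+Q_1)/2$, we have

$$\overline Q\ge\tfrac12W\delta_u,\qquad Q_y-\overline Q=\pm\frac\theta{\Lambda-1}(\delta_u-W\delta_u).$$

Since $(W\delta_u)(u)=c$, we have $\chi^2(\delta_u\,\|\,W\delta_u)=(1-c)/c$. Also, $\Lambda\ge1/c$ gives $\Lambda-1\ge(1-c)\Lambda$. Bounding relative entropy by $\chi^2$ yields

$$I(\widetilde{\mathbf X};Y)\le\frac{2\theta^2(1-c)}{c(\Lambda-1)^2}\le\frac{18\varepsilon^2}{c(1-c)\Lambda^2}.$$

This completes (4).

Finally, take as the null law the product of the marginals of this alternative. The relative entropy between the two laws of one reported record is $I(\widetilde{\mathbf X};Y)$. A test with both errors at most $1/4$ requires total variation at least $1/2$ between the laws of the samples. By Pinsker's inequality it requires $nI(\widetilde{\mathbf X};Y)\ge1/2$, which completes (5). □

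### A.2. Proof of Theorem 2

(a) By (2), $\widehat p$ is unbiased for the true table $p$. It is an average of independent vectors whose $\ell_1$ norms, and hence $\ell_2$ norms, are at most $\Lambda$. Therefore $\mathbb E\|\widehat p-p\|_1\le\Lambda\sqrt{k/n}$.

Projection at most doubles this error. By Markov's inequality, the projected table is within $\zeta$ of $p$ with probability at least $3/4$. Conditional MI is a signed sum of four marginal entropies, so continuity of entropy finishes the proof.

(b) Use the pair of laws from A.1. An estimate of $I(f(\mathbf X);Y)$ or $I(\mathbf X;Y)$ with error below $\varepsilon/2$ distinguishes them.

For the conditional terms, add an independent fair bit $Z$ and use the target $Y'=Y\oplus Z$. Then $I(Z;Y'\mid A)=I(A;Y)$ for both $A=\mathbf X$ and $A=f(\mathbf X)$.

For ranking, generate $Z$ from $Y$ by a binary symmetric channel with $I(Z;Y)=\varepsilon/2$. The two laws then give opposite rankings. Neither addition changes the relative entropy between the laws of a reported record. □

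### A.3. Proof of Lemma 1

Set

$$\xi=\frac\alpha4,\quad \ell=\frac{(1-\alpha)\ln(1/\eta)}b,\quad \beta=\frac\eta\ell,\quad h=2\ln\frac2\beta,\quad L=\frac{h\ell}\xi,\quad R=Lh .$$

As $\eta\to0$, the quantity $R$ has order $\ln^3(1/\eta)$. We can therefore choose $\eta_0\le1/2$, depending only on $\alpha$, such that for $\eta<\eta_0$,

$$h>0,\qquad 2\xi R\ge1,\qquad\frac{(1-\xi)\,\eta^{1-\alpha/2}}{2R}\ge\eta. \tag{A.2}$$

The lemma is equivalent to

$$\|e^{-\lambda}\|\le\exp\big((1-\eta)\|\lambda\|+\beta d\big). \tag{A.3}$$

We use induction on $d$, allowing $\lambda(\emptyset)>0$. Only Step 1 uses the induction hypothesis. The remaining steps also cover $d=0$.

*Step 1: removing a heavy coordinate.* Suppose that $\lambda_i>h$ for some $i$. Let $\lambda'$ be the image of $\lambda$ under $K\mapsto K\setminus\{i\}$, and let $\lambda''$ be its restriction to sets avoiding $i$. Both operations preserve convolution and the unit. For $U\not\ni i$ it follows that

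$$e^{-\lambda}(U)=e^{-\lambda''}(U),\qquad e^{-\lambda}(U\cup\{i\})=e^{-\lambda'}(U)-e^{-\lambda''}(U).$$

We have $\|\lambda'\|=\|\lambda\|$ and $\|\lambda''\|=\|\lambda\|-\lambda_i$. By induction,

$$\|e^{-\lambda}\|\le\|e^{-\lambda'}\|+2\|e^{-\lambda''}\|\le e^{(1-\eta)\|\lambda\|+\beta(d-1)}\big(1+2e^{-h/2}\big).$$

The last factor is $1+\beta\le e^\beta$, so (A.3) holds.

*Step 2: removing large sets.* Now suppose that $\lambda_i\le h$ for all $i$. If $\|\lambda\|\le d/\ell$, then (A.3) follows from $B\le1$. We may therefore assume that $d<\ell\|\lambda\|$. Then

$$\sum_K\lambda(K)|K|\le hd\le h\ell\|\lambda\|.$$

Let $\omega$ be the restriction of $\lambda$ to sets of size at most $L$. Markov's inequality gives $\|\omega\|\ge(1-\xi)\|\lambda\|$. Submultiplicativity gives $B(\lambda)\le B(\omega)B(\lambda-\omega)\le B(\omega)$.

*Step 3: covered sets cancel.* Fix a set $U$ and write $\xi\omega=\omega'+\omega''$, where $\omega'$ is the part supported on subsets of $U$. Then $\delta_U*e^{-\omega'}=e^{-\|\omega'\|}\delta_U$, so

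$$\|\delta_U*e^{-\xi\omega}\|\le e^{\|\omega''\|-\|\omega'\|}=\exp\big(\xi\|\omega\|-2\xi\,\omega^\downarrow(U)\big).$$

Now let $U$ be the union of a Poisson sample of intensity $(1-\xi)\omega$. Since

$$e^{-\omega}=e^{(1-\xi)\|\omega\|}\,\mathbb E\big[(-1)^J\delta_U*e^{-\xi\omega}\big],$$

we obtain

$$B(\omega)\le\mathbb E\exp\Big(-2\xi\sum_K\omega(K)\mathbf 1[K\subseteq U]\Big). \tag{A.4}$$

*Step 4: decoupling.* The indicator $\mathbf 1[K\subseteq U]$ depends only on the Poisson counts of sets that meet $K$. For each $K'$ in the support of $\omega$,

$$\sum_{K:\,K\cap K'\ne\emptyset}\omega(K)\le\sum_{i\in K'}\omega_i\le Lh=R .$$

We may thus apply Finner's inequality to (A.4), with weights $\omega(K)/R$ and functions $F_K=\exp(-2\xi R\,\mathbf 1[K\subseteq U])$. Put $q_K=\Pr(K\subseteq U)$. By (A.2), $\mathbb EF_K\le1-q_K/2\le e^{-q_K/2}$. Hence

$$\ln B(\omega)\le-\frac1{2R}\sum_K\omega(K)q_K. \tag{A.5}$$

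*Step 5: the covering probability.* Put $x_i=(1-\xi)\omega_i$. Harris's inequality gives $q_K\ge\prod_{i\in K}(1-e^{-x_i})$.

We also have $-x\ln(1-e^{-x})\le b$ for $x>0$. To see this, put $v=e^{-x}$ and consider $\ln v\,\ln(1-v)$, which is symmetric about $1/2$. Its derivative has the sign of $(1-v)\ln(1-v)-v\ln v$. This expression is concave on $[0,1/2]$ and vanishes at both ends, so the maximum is at $v=1/2$.

Omitting coordinates with $\omega_i=0$, Jensen's inequality now gives

$$\ln\sum_K\frac{\omega(K)}{\|\omega\|}q_K\ \ge\ \frac1{\|\omega\|}\sum_i\omega_i\ln(1-e^{-x_i})\ \ge\ -\frac{bd}{(1-\xi)\|\omega\|}\ \ge\ -\frac{b\ell}{(1-\xi)^2}.$$

Since $(1-\alpha)/(1-\xi)^2\le1-\alpha/2$, it follows that

$$\sum_K\omega(K)q_K\ge(1-\xi)\,\eta^{1-\alpha/2}\|\lambda\| .$$

By (A.5) and (A.2), $\ln B(\lambda)\le-\eta\|\lambda\|$. This implies (A.3). □

### A.4. Proof of Lemma 2

*The design.* Put $\xi=\alpha/4$ and

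$$L=\lceil(1+\xi)\log_2D\rceil,\quad w=\lfloor D/L\rfloor,\quad k=\lfloor(1-\xi)w\ln2\rfloor,\quad N=\lfloor D^{2+\xi/2}\rfloor,\quad M=\lceil6/\xi\rceil .$$

Take $L$ disjoint groups of $w$ coordinates. Independently give each of $N$ *items* a set consisting of one uniformly chosen coordinate from each group. Let $\pi$ be the empirical law of these sets. A Poisson sample of intensity $t\pi$ is obtained by drawing $J\sim\mathrm{Poisson}(t)$ items uniformly with replacement.

*The decoder.* Call an item a *candidate* if its set lies in $U$. Call a candidate *certified* if one of its coordinates belongs to no other candidate. Let $\phi(U)$ be $-1$ raised to the number of certified items.

An undrawn candidate cannot be certified, because the drawn items are candidates and cover $U$. Thus $\phi(U)=(-1)^J$ on the event $E$ that the drawn items are distinct and all certified.

Deleting draws shrinks the set of candidates and preserves $E$. By thinning, it suffices to consider $t=(1-\alpha)bD/\ln D$. We show that $\Pr(E)\to1$ when the design is also random.

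Since $k\sim\frac{1-\xi}{1+\xi}\,bD/\ln D$, the ratio $t/k$ has a limit below one. Also $k^2/N\to0$. With probability tending to one, there are therefore at most $k$ draws, all distinct. Condition on any such draws. The sets of the items remain independent, and

$$p:=1-(1-1/w)^k\to1-2^{-(1-\xi)}<\tfrac12 .$$

*Occupancy.* In each group, the number of coordinates in $U$ has mean at most $pw$. By McDiarmid's inequality and $k\le w$, the probability that some group has more than $w/2$ of them is at most $L\exp(-2(1/2-p)^2w)=o(1)$.

*Private coordinates.* Call a coordinate of a drawn item *private* if no other drawn item contains it. For a given drawn item, its $L$ coordinates fail to be private independently, each with probability at most $1/2$. The probability that fewer than $M$ are private is at most

$$\binom LM2^{-(L-M)}\le(2L)^MD^{-1-\xi}.$$

The sum over at most $D$ drawn items is $o(1)$.

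*Undrawn candidates.* Condition on sets for the drawn items such that every group is at most half occupied and every drawn item has at least $M$ private coordinates. Fix $M$ private coordinates of one drawn item. They lie in different groups.

For any specified $j\ge1$ of these coordinates, the expected number of undrawn candidates containing all $j$ is at most

$$Nw^{-j}2^{-(L-j)}\le D^{1-\xi/2}(2/w)^j\le\big(2D^{1-\xi/2}/w\big)^j\le D^{-j\xi/3}$$

for large $D$.

If the drawn item is not certified, its $M$ coordinates can be partitioned into blocks contained in distinct undrawn candidates. There are at most $M^M$ partitions, and the sets of undrawn items are independent. The probability is therefore at most $M^MD^{-M\xi/3}\le M^MD^{-2}$. The sum over drawn items is again $o(1)$, so $\Pr(E)\to1$.

*Fixing the design.* By Markov's inequality, a $1-o(1)$ fraction of designs satisfy $\Pr(E)\ge1-\alpha/2$. For these designs, $\mathbb E[(-1)^J\phi(U)]\ge1-\alpha$.

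By Chebyshev's inequality, the probability that some $\pi_i$ exceeds $2/w$ is at most $Dw/N=o(1)$. Since $2/w\le4\ln D/D$ for large $D$, some design has both required properties. □

### A.5. Proof of Theorem 3

Put $z=2c-1$ and $F(T)=\int_0^Te^{-zt}\,dt$. The assumption on $c$ gives $z\ge-2C\ln d/d$, so $zT_d\ge-4bC$. For $0<T\le2T_d$,

$$\frac{Te^{-zT}}{F(T)}=\frac{zT}{e^{zT}-1}\le1+8bC, \tag{A.6}$$

where the ratio is one if $z=0$. The left-hand side is the derivative of $\ln F$ with respect to $\ln T$. Changing $T_d$ by a factor $1+O(\alpha)$ therefore changes $F(T_d)$ by a factor $1+O_C(\alpha)$, uniformly in $c$. Fix a small $\alpha>0$.

*Lower bound.* Apply Lemma 2 with $D=\lfloor d/2\rfloor$, and then Lemma 3 with $m=2$. Since $1-c\le1/2+o(1)$, for large $d$ we have $\psi((1-c)t/2)\ge1-\alpha$ whenever $t\le(1-2\alpha)T_d$. The rest of the integrand in (9) is non-negative, so

$$\Lambda_d(c)\ge(1-\alpha)^2F\big((1-2\alpha)T_d\big).$$

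The sensitivities of this mechanism are $1-O(\ln d/d)$, with an absolute implied constant.

*Upper bound.* If $z\ge d^{-1/2}$, then (8) and $B\le1$ give $\Lambda(\nu)\le1/z=(1+o(1))F(T_d)$.

Otherwise $c=1/2+o(1)$. Apply Lemma 1 with $\eta=(\ln d)^2/d$. It gives $B(t\mu)\le e^{-\eta(1-c)(t-T)}$, where

$$T=\frac{bd}{(1-\alpha)(1-c)\ln(1/\eta)}=\frac{1+o(1)}{1-\alpha}\,T_d .$$

For large $d$ we have $z+\eta(1-c)\ge\eta/3$. Splitting (8) at $T$ and using (A.6),

$$\Lambda(\nu)\le F(T)+\frac{3e^{-zT}}\eta\le F(T)\Big(1+\frac{3(1+8bC)}{\eta T}\Big).$$

The product $\eta T$ has order $\ln d$, so the last factor tends to one. Letting $\alpha\to0$ in the two bounds completes the proof. □

### A.6. Proof of Theorem 4

Put $r=c/(1-c)$ and $\eta=1-r=(1-2c)/(1-c)$. Let $\rho$ denote the supremum in (6). Its objective can also be written as $(\ln B(\lambda)+\eta\|\lambda\|)/D$. By (1), $\rho\le\ln3$. Taking $D=1$ and using (10) shows that $\rho>0$.

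*Upper bound on the limit.* By the definition of $\rho$ and by (1),

$$e^{-ct}\|e^{-t\mu}\|\le\min\{e^{\rho d},\,3^de^{-ct}\}.$$

Splitting (7) at $t=(d\ln3)/c$ gives

$$\Lambda_d(c)\le\frac{1+d\ln3}c\,e^{\rho d}.$$

*Lower bound on the limit.* Fix $D$ and $\lambda$ with positive objective. Removing any mass at $\emptyset$ increases the objective. We may thus write $\lambda=t_0\pi$, where $t_0>0$ and $\pi$ is a probability measure on non-empty sets.

Choose $\phi$ to be the sign of $e^{-\lambda}$, so that $\psi(t_0)=B(\lambda)>0$. Let $m$ be the largest even integer with $mD\le d$. Substituting $t=m\tau/(1-c)$ in (9) gives

$$\Lambda_d(c)\ge\frac m{1-c}\int_0^\infty\big(e^{\eta\tau}\psi(\tau)\big)^m\,d\tau .$$

The integrand is non-negative and $\psi$ is continuous. Restricting the integral to arbitrarily small neighbourhoods of $t_0$ yields

$$\liminf_{d\to\infty}\frac{\ln\Lambda_d(c)}d\ge\frac{\eta t_0+\ln B(\lambda)}D .$$

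Taking the supremum proves (6). The mechanisms used have sensitivities at least $1-1/m=1-O(1/d)$.

*The limit $c\uparrow1/2$.* Here $\eta\sim2(1-2c)\to0$. For each fixed $\alpha$ and all small $\eta$, Lemma 1 gives

$$\rho\le\frac{b\eta}{(1-\alpha)\ln(1/\eta)} .$$

For the reverse bound, use Lemma 2 with $D=\lceil\eta^{-1}\ln^2(1/\eta)\rceil$ and $t=(1-\alpha)bD/\ln D$. Then $\eta t\to\infty$ and $\ln D\sim\ln(1/\eta)$. Taking $\lambda=t\pi$ in (6) gives

$$\rho\ge\frac{\eta t+\ln(1-\alpha)}D=(1-\alpha-o(1))\frac{b\eta}{\ln(1/\eta)} .$$

Letting $\alpha\to0$ proves the stated asymptotics.

*The limit $c\downarrow0$.* Take $D=3j$, and let $\lambda$ put mass $\tau$ on every set of size $j$. As $\tau\to\infty$, the transform of $e^{-\lambda}$ tends to $\mathbf 1[|V|<j]$. By (1), its mass on each set of size $2j$ tends to

$$\sum_{i<j}(-1)^i\binom{2j}i=(-1)^{j-1}\binom{2j-1}{j-1}.$$

Consequently,

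$$\lim_{\tau\to\infty}\|e^{-\lambda}\|\ge\binom{3j}{2j}\binom{2j-1}{j-1}=\frac{(3j)!}{2\,(j!)^3}=3^{D(1-o(1))}\qquad(j\to\infty).$$

In (6), first let $c\to0$ with $j$ and $\tau$ fixed, then let $\tau\to\infty$, and finally let $j\to\infty$. This gives $\liminf_{c\downarrow0}\rho(c)\ge\ln3$, matching the upper bound. □
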